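# Functional Conjugacy of Marginal Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian model is functionally conjugate if its posterior is selected from a fixed family by a function of the data, the posterior index. Under regularity conditions, an index of bounded dimension exists only for exponential families. We ask what remains true if only the *marginal* posterior of a parameter of interest must have such an index. There are then other examples, and the property depends on the prior. We consider regular, analytic, finite-dimensional models that are continuously differentiable in the data, and priors with a positive continuous density and suitable moments. If a continuous index of bounded dimension exists under a single such prior, the efficient scores for the parameter of interest span a finite-dimensional space. Locally on a dense open set, the likelihood is then an exponential family factor times a factor involving only nuisance coordinates. With one nuisance parameter, the model is an exponential family or its likelihood locally factorizes. For non-exponential models that factorize in this way on a rectangle, we determine which analytic priors admit an index. The conclusion on efficient scores fails for infinite-dimensional nuisance parameters.

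## 1 Introduction

Conjugate priors are useful because the posterior can be read off from a few numbers computed from the data. Orbanz (2009) separates this property from closure under sampling and calls it *functional conjugacy*. He shows that, in dominated models with strictly positive prior densities, the index of the posterior is a sufficient statistic. Through Pitman-Koopman theory, an index of bounded dimension therefore leads back to exponential families, which have conjugate priors in the traditional sense anyway.

The distinction matters more when there are nuisance parameters. The marginal posterior of a parameter of interest $\psi$ cannot in general be updated without the rest of the joint posterior. Closure under sampling then has no obvious meaning, whereas functional conjugacy does. We ask: *Which sampling models admit, under at least one prior, an index of fixed dimension for the marginal posterior of $\psi$?*

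For a first impression, let each observation be a pair $(y,z)$ of independent variables, where $y$ is normal with mean $\psi$ and unit variance, and $z$ is Cauchy with location $\kappa$. This is not an exponential family. If the prior makes $\psi$ and $\kappa$ independent, the posterior of $\psi$ is nevertheless indexed by $\sum y_i$. If the prior is a mixture of two such distributions, one further number suffices, the posterior mixture weight. If the prior is a correlated bivariate normal, we will see that no continuous index of fixed dimension exists. Thus the index need not be sufficient for the model, and its existence depends on the prior. Moreover, integrating out a nuisance parameter destroys the product form of the likelihood, on which the Pitman-Koopman argument rests.

Our main result, Theorem 1, shows that a Pitman-Koopman theorem survives in regular analytic models of finite dimension. If one prior satisfying the assumptions of Sec. 2.1 admits a continuous index of fixed dimension, then all efficient scores for $\psi$ are linear combinations of finitely many statistics. Near each point of a dense open set, there are coordinates $\theta=(\psi,\alpha,\kappa)$ in which

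$$\log f(x|\theta)=\langle S(x)|\eta(\theta)\rangle+h(x,\kappa), \tag{1}$$

and the profile likelihood of $(\psi,\kappa)$ factorizes for every sample. These conclusions do not involve the prior. For a single nuisance parameter, Theorem 2 adds a converse. As an application, no non-constant analytic function of the parameters of a Student location-scale model, or of a logistic regression with bounded continuous covariates, has such an index under any prior satisfying our assumptions.

## 2 Background

This section fixes the assumptions and recalls the notions needed to state the results.

### 2.1 Formal Setting

The parameter space $\Omega_\theta\subset\mathbb R^m$, with $m\ge2$, is open and connected. The sample space $\Omega_x\subset\mathbb R^p$ is open and has finitely many connected components, so an observation may include a finite label. Observations are conditionally i.i.d. with law $P_\theta$. This law has a strictly positive density $f(x|\theta)$ with respect to a measure that charges every non-empty open set. We write $\ell=\log f$. The parameter of interest is a non-constant real-analytic function $\psi:\Omega_\theta\to\mathbb R$. We assume:

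**(A1)** Each $\theta_0$ has a complex neighborhood $N$ to which $\ell(x,\cdot)$ extends holomorphically for all $x$. Both $\ell$ and $\nabla_x\ell$ are continuous on $\Omega_x\times N$, and $\sup_N|\ell(x,\cdot)|$ is $P_{\theta_0}$-integrable.

**(A2)** The Fisher information $I(\theta)=-\mathbb E_\theta[\nabla^2_\theta\ell(X,\theta)]$ is continuous and positive definite.

**(A3)** If $P_{\theta_k}\to P_\theta$ weakly, then $\theta_k\to\theta$.

**(A4)** The prior has a continuous, strictly positive density $g$. For each compact $K\subset\Omega_x$, the function $\theta\mapsto\sup_{x\in K}(f+|\nabla_xf|)$ has finite prior moments of all orders.

By (A4), Bayes' formula defines the posterior for every sample, and we always use this version. We call the model an *exponential family* if the functions $\ell(x,\cdot)$ span a finite-dimensional space. Curved families are included.

### 2.2 Sufficiency and Nuisance Parameters

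Without nuisance parameters, a sufficient statistic of fixed dimension forces a regular model to be an exponential family (Koopman, 1936; Pitman, 1936). Dynkin (1951) phrased the problem in terms of the linear span of the log-likelihood functions, and Barndorff-Nielsen and Pedersen (1968) treated statistics that are merely continuous.

Kolmogorov (1942) called a statistic sufficient for $\psi$ if it determines the posterior of $\psi$ under *every* prior. Hájek (1967) showed that this essentially forces sufficiency for the whole parameter. The version for a *given* prior is the marginal sufficiency of Raiffa and Schlaifer (1961); see Basu (1978) for a review. It holds, for example, if the likelihood factorizes in the manner of Fraser (1956), or through a cut (Barndorff-Nielsen, 1978), and the prior makes the two parameters independent.

Low-dimensional summaries for marginal posteriors are also sought in likelihood-free inference. Drovandi, Nott and Frazier (2022) show by example that natural choices can fail badly. We know of no earlier result deriving the structure of the model from the existence of such a summary under a single prior.

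### 2.3 Efficient Scores and Profile Likelihoods

The *efficient influence function* of $\psi$ at $\theta$ is

$$s_\theta(x)=\nabla\psi(\theta)^{\top}I(\theta)^{-1}\nabla_\theta\ell(x,\theta). \tag{2}$$

Where $d\psi\neq0$, it is a positive multiple of the efficient score, the score in the least favorable direction $I^{-1}d\psi$ (Stein, 1956).

Let $L$ be the log-likelihood of a sample, in coordinates $(\psi,\alpha,\kappa)$. A *local profile* of $L$ is a function $L(\psi,\hat\alpha(\psi,\kappa),\kappa)$, where $\hat\alpha$ is a smooth local solution of $\partial_\alpha L=0$ along which $\partial^2_\alpha L$ is invertible. If there are no coordinates $\alpha$, the profile is $L$ itself.

## 3 Marginal Functional Conjugacy

**Formal definition.** We apply Definition 4 of Orbanz (2009) to the posterior of $\psi$, for one fixed prior and with a bound on the dimension of the index.

**Definition 1.** The parameter $\psi$ is *functionally conjugate* under the prior $g$ if there is an integer $d$ with the following property. For infinitely many $n$, there are a continuous map $T_n:\Omega_x^n\to\mathbb R^d$ and probability measures $\pi_n(\cdot,t)$ such that

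$$P(\psi\in A\,|\,x_1,\dots,x_n)=\pi_n\big(A,T_n(x_1,\dots,x_n)\big) \tag{3}$$

for all Borel sets $A$ and all samples.

The index need not be additive or recursively computable, and no regularity is required of $\pi_n$. Some regularity of $T_n$ is indispensable, since $\Omega_x^n$ admits a measurable injection into $\mathbb R$. If a vector parameter has an index, so does each of its components.

**Relation to exponential families.** In an exponential family, every $\psi$ is functionally conjugate under every prior. In general, only a part of the model has to be exponential.

**Theorem 1.** *Assume (A1)–(A4), and let $\psi$ be functionally conjugate. Then:*

*(i) The functions $s_\theta$, for $\theta\in\Omega_\theta$, span a finite-dimensional space of functions on $\Omega_x$.*

*(ii) Each point of a dense open subset of $\Omega_\theta$ has a neighborhood with analytic coordinates $(\psi,\alpha,\kappa)$ in which (1) holds. Here $S$ is continuous and finite-dimensional, $\eta$ is analytic, and either of the blocks $\alpha,\kappa$ may be empty.*

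*(iii) In these coordinates, every local profile $u(\psi,\kappa)$ of every sample satisfies $\partial_\psi\partial_\kappa u=0$.*

Part (iii) is an exact form of parameter orthogonality: it holds for every sample, and not only in expectation. Together with (ii), it shows that a local profile likelihood of $\psi$ can be computed, up to a constant factor, from the additive statistic $\sum_iS(x_i)$ with $\kappa$ held fixed.

**Consequences for models with one nuisance parameter.** For $m=2$, the example of the introduction is typical.

**Theorem 2.** *Assume (A1)–(A4) and $m=2$, and suppose that the model is not an exponential family.*

*(a) If $\psi$ is functionally conjugate, then near each point of a dense open set there are coordinates $(\psi,\kappa)$, a continuous $S$ and an analytic $\eta$ such that*

$$\ell(x,\theta)=\langle S(x)|\eta(\psi)\rangle+h(x,\kappa). \tag{4}$$

*(b) Suppose that $\Omega_\theta$ is a rectangle with coordinates $(\psi,\kappa)$, that (4) holds throughout, and that $g$ is analytic. Then $\psi$ is functionally conjugate if and only if $g$ is a finite sum $\sum_ig_i(\psi)\tilde g_i(\kappa)$.*

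For $m>2$, we prove only necessity, and do not claim that (i)–(iii) guarantee a suitable prior. Condition (i) is, however, easy to test.

**Corollary 1.** *(a) Let $f(x|\mu,\sigma)=\sigma^{-1}e^{-r((x-\mu)/\sigma)}$ be a location-scale model on $\mathbb R$, and assume (A1)–(A4). A non-constant analytic $\psi(\mu,\sigma)$ is functionally conjugate if and only if $r$ is a polynomial.*

*(b) Consider logistic regression with coefficients $\theta\in\mathbb R^m$ and a covariate with known positive density on a bounded, connected, open subset of $\mathbb R^m$. No non-constant analytic $\psi(\theta)$ is functionally conjugate under any prior with a positive continuous density and finite moments of all orders.*

Part (a) applies to Student errors with fixed degrees of freedom and to logistic errors, whenever $g$ is positive and continuous and $1/\sigma$ has all prior moments.

**Discussion of assumptions.** Three examples delimit the results.

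*The likelihood need not factorize if $m>2$.* Let $\theta=(\zeta,\beta)\in\mathbb C^2$ with $\beta=\psi+i\kappa$. We observe $(u,y,z)$, where $y=\zeta+u\beta+e$. The variables $u,e,z$ are independent, the first two are standard complex normal, and $z$ is Cauchy with location $\kappa$. Under a standard normal prior, integrating out $\zeta$ leaves a term $\exp(-c|\beta-\hat\beta|^2)$ times a function of $\kappa$. Hence $\psi$ has a normal posterior, indexed by $(c,\operatorname{Re}\hat\beta)$.

This model is not exponential, and its likelihood factorizes in no coordinates. Indeed, consider the linear combinations of the $\ell(x,\cdot)$ that are critical at a given point. A factorization would make all their Hessians block diagonal for one splitting of $\mathbb R^4$. These Hessians include all Hermitian forms on $\mathbb C^2$, which admit no such splitting.

*Finite dimension is essential.* We observe $(u,y)$ with $u$ uniform on $(0,1)$ and $y=\lambda(u)+\sigma e$, where $e$ is standard normal. Let $\psi=\sigma^2$ have an inverse gamma prior, and let $\lambda/\sigma$ be an independent Brownian motion. By the usual Gaussian computation, the posterior of $\psi$ is inverse gamma, indexed by $y^\top(\mathrm{Id}+K)^{-1}y$ with $K_{ij}=\min(u_i,u_j)$. The efficient influence functions $(y-\lambda(u))^2-\sigma^2$ nevertheless span an infinite-dimensional space.

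*The profile likelihood cannot replace the posterior.* Let $f(x|\psi,\kappa)\propto\cosh(x-\kappa)^{-\psi}$ with $\psi>0$. The profile likelihood of $\psi$ is indexed by the single number $\min_\kappa\sum\log\cosh(x_i-\kappa)$. But the translates of $\log\cosh$ are linearly independent, so (i) fails. The proof must therefore look beyond the leading term of the Laplace approximation.

## 4 Proof of Theorem 1

Following Dynkin (1951), we work with a linear space generated by log-likelihoods. The index bounds the rank of conditional expectation given $\psi$ on this space. We localize the bound with the testing argument of Schwartz (1965), and evaluate it by Laplace's method (cf. Tierney and Kadane, 1986) on functions that vanish to high order.

The leading Taylor terms of these functions are then studied algebraically. That they are closed under differentiation is the classical prolongation property of higher fundamental forms (Griffiths and Harris, 1979), and Lemma 4 is a standard fact about inverse systems (Macaulay, 1916). We include the short proofs.

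### 4.1 A Rank Bound

Let $V'$ be the real span of the constant $1$ and all functions $(\partial\ell/\partial x^i)(x,\cdot)$. Obtain $V$ from $V'$ by adjoining $\psi$ and one function $\ell(x,\cdot)$ for each component of $\Omega_x$. Put

$$R=d+1+\dim(V/V').$$

The elements of $V$ are analytic on $\Omega_\theta$. Riemann sums along a path in $\Omega_x$ exhibit each $\ell(x,\cdot)$ as a limit of elements of $V$. Conversely, each derivative in $x$ is a limit of difference quotients. By (A1), these limits hold locally uniformly with all derivatives in $\theta$. At any point, $V$ therefore has the same jets of each order as the span of $1$, $\psi$ and the $\ell(x,\cdot)$.

Call a smooth function on an open set a *potential* if, at each point, its 2-jet is that of some element of $V$. Potentials form a linear space, which contains sample log-likelihoods and the expected log-likelihoods used below.

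Let $V^j_\theta$ consist of those $w\in V$ that *vanish to order $j$* at $\theta$, meaning that all derivatives of order less than $j$ vanish there. Let $G_j(\theta)$ be the space of their Taylor terms of degree $j$. These are homogeneous polynomials on the tangent space, independent of the chart. We identify $G_2(\theta)$ with the corresponding space of Hessians. Since $\mathbb E_\theta\ell(X,\cdot)$ is maximal at $\theta$, we have $I(\theta)\in G_2(\theta)$.

Now fix $\theta_0$ with $d\psi(\theta_0)\ne0$, and an analytic chart $(t,\lambda)$ centered at $\theta_0$ with $t=\psi-\psi(\theta_0)$. Choose a small compact neighborhood $U=J\times B$ of $\theta_0$, with $J$ an interval and $B$ a ball, on which $\mathbb E_{\theta_0}\ell(X,\cdot)$ has negative definite Hessian. By (A3), the $P_\theta$ with $\theta\notin U$ avoid a weak neighborhood of $P_{\theta_0}$. Hoeffding's inequality then gives $c>0$ and sets $A_n\subset\Omega_x^n$ such that, for large $n$,

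$$P^n_{\theta_0}(A_n^c)\le e^{-cn},\qquad \sup_{\theta\notin U}P^n_\theta(A_n)\le e^{-cn}. \tag{5}$$

Call $v=\mathbb E_Q\ell(X,\cdot)$ *admissible* if $\partial_\lambda v(\theta_0)=0$ and $Q$ is a probability measure with $|dQ/dP_{\theta_0}-1|\le\varepsilon_0$. Here $\varepsilon_0>0$ is so small that $\log(1+\varepsilon_0)\le c/4$ and all such $v$ have negative definite Hessian on $U$.

The *ridge* of a function $v$ with negative definite Hessian is the curve $(t,\lambda_v(t))$ on which $\partial_\lambda v=0$. Its tangent is a multiple of $H^{-1}d\psi$, where $H=-\nabla^2v$. Write $C_v(t)=(-\partial_\lambda^2v)^{-1}$ along the ridge. For admissible $v$, fix a compact interval $J_v$ around $0$ such that $\lambda_v(J_v)$ lies in the interior of $B$, and such that $v\ge v(\theta_0)-c/8$ on $J_v\times B'$ for some ball $B'\subset B$.

**Lemma 1.** *For each $H\in G_2(\theta_0)$ close to $I(\theta_0)$, there is an admissible $v$ such that $-\nabla^2v(\theta_0)$ is a positive multiple of $H$.*

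*Proof.* As $q$ ranges over bounded measurable functions, the 2-jets of $\mathbb E_{\theta_0}[q(X)\ell(X,\cdot)]$ at $\theta_0$ fill the span of the 2-jets of the $\ell(x,\cdot)$. Indeed, a functional annihilating the former annihilates the latter for almost every $x$, and so for every $x$ by continuity. Modulo $1$ and $\psi$, we can therefore realize the jet with zero gradient and Hessian $I(\theta_0)-H$, by a function $q$ depending linearly on this difference. Take $Q\propto(1+q)P_{\theta_0}$. ∎

**Lemma 2.** *Let $v$ be admissible and $W\subset V$ finite-dimensional. There are points $y_1,\dots,y_r\in\Omega_x$ and, for an infinite set of sizes $n$, samples whose average log-likelihoods $v_n$ converge to $v$ on $U$ with all derivatives, such that the following holds. Let $\rho$ be the density of the measure $g(\theta)\prod_jf(y_j|\theta)\,d\theta$ in the chart, and put*

$$m_n(t)=\int_Be^{nv_n}\rho\,d\lambda,\qquad E_n[w|t]=\frac1{m_n(t)}\int_Bw\,e^{nv_n}\rho\,d\lambda .$$

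*Let $w_{1,n},\dots,w_{k,n}\in W$ have norms growing at most polynomially in $n$, and let $\beta_n$ be uniformly bounded continuous functions on $J_v$. If $\beta_n(t)E_n[w_{i,n}|t]\to\varphi_i(t)$ uniformly on $J_v$, then $\varphi_1,\dots,\varphi_k$ span a space of dimension at most $R$.*

*Proof.* Choose the $y_j$ so that $W'=W\cap V'$ lies in the span of $1$ and the functions $(\partial\ell/\partial x^i)(y_j,\cdot)$. Let $\omega$ be the measure with density $g\prod_jf(y_j|\cdot)\sum|w|$, where the sum runs over a basis of $W'$. It is finite by (A4).

Draw a sample from $Q^n\le e^{cn/4}P^n_{\theta_0}$. By (5) and Fubini's theorem, $Q^n(A_n)\to1$ and

$$\mathbb E_{Q^n}\Big[\mathbb I_{A_n}\int_{U^c}e^{n(v_n(\theta)-v_n(\theta_0))}d\omega(\theta)\Big]\le e^{-3cn/4}\,\omega(\Omega_\theta).$$

With probability tending to one, the inner integral is thus at most $e^{-cn/2}$. The uniform law of large numbers on a complex neighborhood of $U$ gives $v_n\to v$ with all derivatives. Fix samples $x^{(n)}$ with both properties, for those large $n$ for which $T_{n+r}$ exists.

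Let $\chi:\mathbb R\to\mathbb R^k$ be bounded and measurable. By (A4), the map

$$y\longmapsto\mathbb E[\chi(\psi)\,|\,x^{(n)},y]$$

is $C^1$ on $\Omega_x^r$. Its partial derivatives are the posterior covariances of $\chi(\psi)$ with the functions $(\partial\ell/\partial x^i)(y_j,\cdot)$. If its rank exceeded $d$ anywhere, it would be injective on a disc of dimension $d+1$. By (3), so would the continuous map $T_{n+r}(x^{(n)},\cdot)$ into $\mathbb R^d$, contrary to invariance of domain. Passing from covariances to moments, we conclude that

$$w\longmapsto\int\chi(\psi)\,w\,e^{nv_n}g\prod_jf(y_j|\cdot)\,d\theta \tag{6}$$

has rank at most $d+1$ on $W'$.

As a function of $t$, take $\chi=\mathbb I_{J_v}\beta_n\varphi/m_n$, where $\varphi=(\varphi_1,\dots,\varphi_k)$. The contribution of $U$ to (6) is

$$\Lambda_nw=\int_{J_v}\varphi(t)\beta_n(t)E_n[w|t]\,dt.$$

On $J_v$, the function $m_n$ is at least a constant times $e^{n(v_n(\theta_0)-c/4)}$, so $U^c$ contributes $O(e^{-cn/4}\|w\|)$. On all of $W$, the map $\Lambda_n$ is therefore exponentially close to a map of rank at most $R$. The vectors $\Lambda_nw_{i,n}$ converge to the columns of the Gram matrix of the $\varphi_i$, which consequently has rank at most $R$. ∎

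We will combine Lemma 2 with Laplace's method. Suppose that $w_n\to w$ in $W$ and that $w_n$ vanishes to order $2k$ along the ridge of $v_n$. Let $p(t;\cdot)$ be the Taylor term of degree $2k$ of $w(t,\lambda_v(t)+\cdot)$. Then, uniformly on $J_v$,

$$n^kE_n[w_n|t]\longrightarrow\mathbb E\,p(t;Z_t),\qquad Z_t\sim N(0,C_v(t)). \tag{7}$$

To see this, substitute $\lambda=\lambda_{v_n}(t)+u/\sqrt n$; uniform strong concavity supplies a Gaussian dominating function. The case $k=0$ shows that *the restrictions of $V$ to the ridge of an admissible $v$ over $J_v$ form a space of dimension at most $R$.*

### 4.2 Leading Terms at Generic Points

For $j\ge1$, let $D_j(\theta)$ be the space of tangent vectors $\zeta$ with $\partial_\zeta G_j(\theta)=0$. Call $\theta$ *generic* if $d\psi(\theta)\ne0$ and, for each $j$, both $\operatorname{codim}V^j_\theta$ and $\dim D_j(\theta)$ are constant near $\theta$. By semicontinuity of rank, each of these countably many conditions holds on a dense open set. Generic points are therefore dense, by Baire's theorem.

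**Lemma 3.** *Let $\theta_0$ be generic and $j\ge1$.*

*(a) Each $w\in V^j_{\theta_0}$ extends to an analytic family $w_\theta\in V^j_\theta$, for $\theta$ near $\theta_0$, inside a finite-dimensional subspace of $V$.*

*(b) $\partial_\zeta G_j(\theta_0)\subset G_{j-1}(\theta_0)$ for all $\zeta$, and $D_j(\theta_0)\subset D_{j+1}(\theta_0)$.*

*(c) Near $\theta_0$, the spaces $D_j(\theta)$ are the tangent spaces of an analytic foliation, and $V^j_\theta$ is constant along its leaves.*

*Proof.* Choose $w_1,\dots,w_k\in V$ forming a basis of $V/V^j_{\theta_0}$. They form a basis of $V/V^j_\theta$ for nearby $\theta$. Each $w\in V$ thus has unique analytic coefficients $c^w_i(\theta)$ such that $w_\theta=w-\sum_ic^w_i(\theta)w_i$ lies in $V^j_\theta$. This proves (a).

Let $p$ be the term of degree $j$ of $w_\theta$ at $\theta$. Differentiate the identities $(\partial^\beta w_\theta)(\theta)=0$, for $|\beta|<j$, in a direction $\zeta$. It follows that $\dot w=-\sum_i(\partial_\zeta c_i^w)w_i$ lies in $V_\theta^{j-1}$, and that its term of degree $j-1$ is $-\partial_\zeta p$. This is the first claim of (b). If $\zeta\in D_j$ and $p\in G_{j+1}$, then all first derivatives of $\partial_\zeta p$ vanish, so $\partial_\zeta p=0$. This is the second claim.

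The same computation shows that $\zeta\in D_j(\theta)$ exactly if $\dot w\in V^j_\theta$ for all $w$, that is, if all $\partial_\zeta c_i^w$ vanish. As $\dim D_j$ is constant, finitely many of the $c_i^w$ with independent differentials define the foliation, and all the others are constant on its leaves. Since $V^j_\theta=\{w:c^w(\theta)=0\}$, this proves (c). ∎

**Lemma 4.** *Let $E$ be an infinite-dimensional graded space of complex polynomials in finitely many variables, closed under differentiation. Then $E$ contains all powers of some non-zero linear form $\gamma$.*

*Proof.* Let $\mathfrak a_j$ be the space of homogeneous polynomials $P$ of degree $j$ with $P(\partial)E_j=0$. Then $\bigoplus_j\mathfrak a_j$ is a homogeneous ideal of infinite codimension. By the Nullstellensatz, it has a zero $\gamma\ne0$. Regarding $\gamma$ as a linear form, we have $P(\partial)\gamma^j=j!\,P(\gamma)=0$ for all $P\in\mathfrak a_j$. By duality, $\gamma^j\in E_j$. ∎

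At a generic point, write $G$ for the complexification of $\bigoplus_jG_j$. Call a complex covector $\gamma\neq0$ *characteristic* if all its powers lie in $G$. In that case $\bar\gamma$ is characteristic too. If $\zeta\notin\bigcup_jD_j$, Lemma 4 applies to $\partial_\zeta G\subset G$, so

$$\partial_\zeta G\ \text{ contains all powers of some characteristic covector.} \tag{8}$$

Choose a generic point $\theta_*$ at which $\dim\bigcup_jD_j$ is largest, and $j_0\ge2$ such that this union equals $D_{j_0}(\theta_*)$. Let $O$ be a neighborhood of $\theta_*$ on which Lemma 3(c) holds for $j_0$ and the codimensions of $V^j_\theta$, for $j\le j_0+1$, are constant. Write $D=D_{j_0}$; *leaves* will always be those of $D$.

By maximality, $D_j=D$ at all generic points of $O$ for $j\ge j_0$, and by continuity also near each such point. The spaces $G_2(\theta)$ and the spaces of 2-jets of $V$ form vector bundles over $O$. Since $I(\theta_*)\in G_2(\theta_*)$ is invertible, Lemma 3(b) shows that $V$ realizes all 1-jets at $\theta_*$, and hence on $O$.

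### 4.3 The Structure of the Model

*Proof (Theorem 1).* The aim is to find a subspace $V_0\subset V$ of finite codimension that is annihilated by the least favorable direction. We repeatedly use the fact that a rational identity in $H\in G_2(\theta)$ which holds on a non-empty open set holds wherever it is defined.

*Step 1: Ridges lie in leaves.* We show that

$$H^{-1}d\psi\in D(\theta)\quad\text{for all }\theta\in O\text{ and all positive definite }H\in G_2(\theta). \tag{9}$$

By continuity, we may assume that $\theta$ is generic. Let $\gamma$ be characteristic, let $H$ be close to $I(\theta)$, and take $v$ from Lemma 1. If $\gamma^\top H^{-1}d\psi\ne0$, an element of $V\otimes\mathbb C$ with leading term $\gamma^j$ restricts to a function on the ridge with a zero of exact order $j$. These restrictions would be linearly independent for $j=0,1,2,\dots$, which the rank bound excludes. Hence $\gamma^\top H^{-1}d\psi=0$, first near $I(\theta)$ and then for all invertible $H\in G_2(\theta)$. Differentiation in $H$ gives

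$$H'(H^{-1}\gamma,H^{-1}d\psi)=0\quad\text{for all }H'\in G_2(\theta)\otimes\mathbb C\text{ and all characteristic }\gamma. \tag{10}$$

Let $H$ be positive definite, and suppose that $\xi=H^{-1}d\psi\notin D(\theta)$. By (8), some characteristic $\gamma$ has the form $H'(\cdot,\xi)$ with $H'\in G_2(\theta)\otimes\mathbb C$. Applying (10) to $\bar\gamma$ yields $0=H'(H^{-1}\bar\gamma,\xi)=\gamma^\top H^{-1}\bar\gamma>0$. This contradiction proves (9).

In particular, $d\psi$ does not vanish on $D(\theta_*)$. After shrinking, $O$ is a box in analytic coordinates $(t,a,z)$, where $t$ is $\psi$ up to a constant and the leaves are the sets $\{z=\text{const}\}$. We put $\lambda=(a,z)$.

At a ridge point of a potential $v$, subtracting a multiple of $\psi$ makes the gradient vanish without changing the Hessian in this chart. The Hessian therefore lies in $G_2$. By (9), *the ridge of any potential with negative definite Hessian stays in one leaf.*

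If there are no coordinates $z$, then $V^{j_0}_\theta$ is constant on $O$, and hence zero. In that case $V$ is finite-dimensional, and we pass to Step 4 with $V_0=\{0\}$.

*Step 2: Normal derivatives are constant along ridges.* Center the chart at a generic point $\theta_0\in O$. Let $\Gamma$ be the space of functions $b=\partial_zw|_{z=0}$, where $w\in V$ vanishes on the leaf $\{z=0\}$. We claim that

$$\partial_\xi b(\theta_0)=0\quad\text{for all }b\in\Gamma\text{ and }\xi=H^{-1}d\psi\text{ with }H\in G_2(\theta_0)\text{ positive definite}. \tag{11}$$

Take $H$ near $I(\theta_0)$ and $v$ from Lemma 1. Let $C(t)$ be the $zz$-block of $C_v(t)$, and write $b(t)$ for the value of $b$ on the ridge. For small $\varepsilon$, the $z$-coordinate of the ridge of $v+\varepsilon w$ does not depend on $t$, by Step 1. Since $\partial_aw=0$ on the leaf, its derivative at $\varepsilon=0$ is $C(t)b(t)$. Therefore

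$$b(t)=M(t)b(0),\qquad M(t)=C(t)^{-1}C(0), \tag{12}$$

for all $b\in\Gamma$ and $t\in J_v$. It suffices to show that $M(t)$ is the identity for a non-empty open set of $H$.

Let $j\ge j_0$ and $w\in V^j_{\theta_0}$. By Lemma 3 and analytic continuation along leaves, $w$ belongs to an analytic family $w_y$, with $w_0=w$, such that $w_y$ vanishes to order $j$ on the leaf $\{z=y\}$. Thus $w_y=\sum_{|\beta|=j}(z-y)^\beta h_\beta$, with $h_\beta$ smooth in all variables. Let $p$ be the term of degree $j$ in $z$ of $w$, and $p_t$ its value at the point $t$ of the ridge.

For $|\beta|=j-1$, the element $\partial_y^\beta w_y|_{y=0}$ of $V$ vanishes on $\{z=0\}$, and its term linear in $z$ is $(-1)^{j-1}\partial_z^\beta p$. So (12) applies to these linear forms. Regarding $p_t$ as a symmetric $j$-linear form, we obtain

$$p_t(\zeta_1,\dots,\zeta_j)=p_0\big(\zeta_1,\dots,\zeta_{j-1},M(t)^\top\zeta_j\big). \tag{13}$$

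Here $p_0$ is an arbitrary element of $G_j(\theta_0)$, and the identity extends to complex coefficients.

A characteristic $\gamma$ is a linear form in $z$ alone. For $p_0=\gamma^j$, symmetry of (13) forces $M(t)\gamma=\tau(t)\gamma$ and $p_t=\tau(t)\gamma^j$. The continuous, non-vanishing function $\tau$ is independent of $j$, and $\tau(0)=1$. By the definition of $M$, we have $\gamma^\top C(t)\gamma=\gamma^\top C(0)\gamma/\tau(t)$.

Take $j=2k$ for $R+1$ different values of $k$, and let $W$ contain the real and imaginary parts of the corresponding families $w_y$. The ridge of the function $v_n$ of Lemma 2 lies in a leaf $\{z=z_n\}$, with $z_n\to0$. So (7) applies to $w_{z_n}$, and the limit is

$$(2k-1)!!\;\tau(t)\big(\gamma^\top C(t)\gamma\big)^k=(2k-1)!!\,\big(\gamma^\top C(0)\gamma\big)^k\,\tau(t)^{1-k}.$$

By Lemma 2, applied to real and imaginary parts, these $R+1$ functions are linearly dependent. If $\gamma^\top C(0)\gamma\ne0$, then $\tau$ takes only finitely many values, so $\tau\equiv1$.

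To remove this last condition, note that the characteristic covectors form, together with $0$, an algebraic cone. Pick a non-zero $\gamma_i$ in each irreducible component. By (9) and block inversion, $\gamma_i^\top C(0)\gamma_i$ is a positive multiple of $\gamma_i^\top H^{-1}\gamma_i$. This rational function of $H$ is not identically zero: its derivative in the direction $\bar\gamma_i\bar\gamma_i^\top\in G_2(\theta_0)\otimes\mathbb C$ is $-(\gamma_i^\top H^{-1}\bar\gamma_i)^2\neq0$.

Restrict $H$ to the non-empty open set where none of these functions vanishes. The covectors with $\gamma^\top C(0)\gamma\ne0$ are then dense in the cone. Hence $M(t)\gamma=\gamma$ for *all* characteristic $\gamma$.

As a product of two positive definite matrices, $M(t)$ is diagonalizable with real eigenvalues. Let $M(t)^\top\zeta=\mu\zeta$, where $\zeta\ne0$ is a vector in the $z$-directions. Since $\zeta\notin D$, (8) provides a characteristic $\gamma$ and a $p_0\in G$ of degree $j_0$ with $\partial_\zeta p_0=\gamma^{j_0-1}$. By symmetry of (13),

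$$p_0\big(M(t)^\top\zeta,\zeta_2,\dots,\zeta_{j_0}\big)=p_0\big(\zeta,\zeta_2,\dots,M(t)^\top\zeta_{j_0}\big).$$

This says that $\mu\gamma=M(t)\gamma$, so $\mu=1$. Thus $M(t)$ is the identity, and (11) follows.

*Step 3: Profiles separate.* Using subscripts for partial derivatives, define, wherever $v_{aa}$ is invertible,

$$\xi_v=\partial_t-(v_{aa}^{-1}v_{at})\cdot\partial_a,\qquad \Phi(v)=v_{zt}-v_{za}v_{aa}^{-1}v_{at}.$$

At a point with $v_a=0$, the quantity $\Phi(v)$ is the mixed derivative $\partial_t\partial_z$ of the profile of $v$ over $a$. We show that it vanishes at all such points, for every $v\in V$ and hence for every potential.

Let the point $\theta_0$ be generic. Suppose first that also $v_z=0$, so that $H=-\nabla^2v(\theta_0)\in G_2(\theta_0)$. If $H$ is positive definite, (9) shows that $H^{-1}d\psi$ is a multiple of $\xi_v$ and that $\Phi(v)=0$. By (11), also $\partial_{\xi_v}b(\theta_0)=0$ for all $b\in\Gamma$. Both identities are rational in $H$, so they hold whenever $v_{aa}$ is invertible.

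Now drop the assumption $v_z=0$. By Step 2, the values $b(\theta_0)$, for $b\in\Gamma$, include all derivatives of order $j_0-1$ of elements of $G_{j_0}(\theta_0)$. The common kernel of these linear forms is $D$, so they span all linear forms in $z$. There is thus a $w\in V$, vanishing on the leaf, with $(v+w)_z=0$ at $\theta_0$. Since $\xi_{v+w}=\xi_v$,

$$\Phi(v)=\Phi(v+w)-\partial_{\xi_v}w_z=0 .$$

The identity extends to non-generic points of $O$ by continuity, because $V$ realizes all 1-jets there.

Center the chart at $\theta_*$, and define

$$V_0=\{w\in V: w=0\text{ on }\{z=0\}\}.$$

This space contains $V^{j_0}_{\theta_*}$, so it has finite codimension. For all potentials $v$ that are $C^2$-close to $v_*=\mathbb E_{\theta_*}\ell(X,\cdot)$, the local maximizer $a_v(t,z)$ and the profile $u_v(t,z)$ are defined on a fixed box.

For $w\in V_0$ and small $\varepsilon$, the difference $u_{v+\varepsilon w}-u_v$ has zero mixed derivative and vanishes at $z=0$. It is therefore independent of $t$. So is its derivative at $\varepsilon=0$, which is $w(t,a_v(t,z),z)$. Hence $\partial_{\xi_v}w=0$ on the graph of $a_v$.

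Let $\theta$ be near $\theta_*$, and let $H\in G_2(\theta)$ be near $I(\theta_*)$. Since the 2-jets of $V$ form a vector bundle, adding a small element of $V$ to $v_*$ gives a potential $v$ with $dv(\theta)=0$ and $-\nabla^2v(\theta)=H$. By (9), $\xi_v$ is then a multiple of $H^{-1}d\psi$. Writing adj for the adjugate matrix, we conclude that for all $\theta$ near $\theta_*$,

$$dw(\theta)^\top\operatorname{adj}(H)\,d\psi(\theta)=0\qquad\text{for all }w\in V_0,\ H\in G_2(\theta). \tag{14}$$

*Step 4: Conclusion.* Return to the original coordinates. Choose $w_1,\dots,w_m\in V$ whose Jacobian determinant $\Delta$ is non-zero at $\theta_*$. For $v\in V$, Cramer's rule gives analytic coefficients $c_i(\theta)$ such that $\Delta(\theta)v-\sum_ic_i(\theta)w_i$ is critical at $\theta$. Its Hessian $H_v(\theta)$ at $\theta$ is analytic on $\Omega_\theta$, and these Hessians exhaust $G_2(\theta)$ wherever $\Delta\ne0$. By the identity theorem, applied with $H=H_v(\theta)$, equation (14) holds on the dense open set $\{\Delta\ne0\}$.

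In particular, the continuous vector field $\xi=I^{-1}d\psi$ annihilates $V_0$ on all of $\Omega_\theta$. The space $\partial_\xi V$ is therefore finite-dimensional, and so closed under pointwise limits. It thus contains every function $\theta\mapsto\partial_\xi\ell(x,\theta)=s_\theta(x)$. Expanding in a basis writes $s_\theta(x)$ as a finite sum of products of a function of $x$ and a function of $\theta$. This proves (i).

Consider the dense open set where $\Delta\ne0$, $d\psi\ne0$, and the span of the $dw(\theta)$, for $w\in V_0$, has maximal dimension. Near one of its points, choose $\kappa_1,\dots,\kappa_q\in V_0$ whose differentials form a basis of that span. Since $d\psi(\xi)>0$ and $d\kappa(\xi)=0$, we can complete $(\psi,\kappa)$ to coordinates $(\psi,\alpha,\kappa)$ on a box, in which every element of $V_0$ is a function of $\kappa$. For fixed $(\psi_0,\alpha_0)$, put

$$w^\flat(\psi,\alpha,\kappa)=w(\psi,\alpha,\kappa)-w(\psi_0,\alpha_0,\kappa).$$

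The map $w\mapsto w^\flat$ annihilates $V_0$. Its range on $V$ has a finite basis $\eta$, and contains each $\ell(x,\cdot)^\flat$ as a pointwise limit. This gives (1), with $h(x,\kappa)=\ell(x,\psi_0,\alpha_0,\kappa)$. The coefficients $S(x)$ are linear combinations of finitely many values $\ell(x,\theta)$, and so are continuous. This proves (ii).

By (14), $H^{-1}d\psi$ has no $\kappa$-component if $H\in G_2(\theta)$ is positive definite. Hence

$$H_{\kappa\psi}-H_{\kappa\alpha}H_{\alpha\alpha}^{-1}H_{\alpha\psi}=0$$

for these $H$, and so for all $H\in G_2(\theta)$ with $H_{\alpha\alpha}$ invertible. Let $L$ be a sample log-likelihood with $L_\alpha(\theta)=0$. Since $\psi$ and the $\kappa_i$ lie in $V$, subtracting a linear combination of them makes $L$ critical at $\theta$ without changing its Hessian in this chart. That Hessian thus lies in $G_2(\theta)$, and the last display is (iii). ∎

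## 5 Proofs of Theorem 2 and Corollary 1

*Proof (Theorem 2).* (a) If $\kappa$ were empty in one of the charts of Theorem 1, the $\ell(x,\cdot)$ would span a finite-dimensional space there, and by analyticity on $\Omega_\theta$. So $\kappa$ is scalar and $\alpha$ is empty. Part (iii), for one observation, gives $\partial_\psi\partial_\kappa\ell=0$. Together with (1) at a fixed value of $\kappa$, this yields (4).

(b) Let $g=\sum_ig_i(\psi)\tilde g_i(\kappa)$, where we may take the $g_i$ to be continuous and linearly independent. The posterior density of $\psi$ is proportional to

$$e^{\langle\sum_jS(x_j)|\eta(\psi)\rangle}\sum_ig_i(\psi)c_i(x),\qquad c_i(x)=\int\tilde g_i(\kappa)\,e^{\sum_jh(x_j,\kappa)}d\kappa .$$

By linear independence, $\tilde g_i=\int\chi_i(\psi)g(\psi,\cdot)\,d\psi$ for bounded, compactly supported $\chi_i$. By (A4), the $c_i$ are therefore finite and continuous. Thus $\big(\sum_jS(x_j),c(x)\big)$ is an index of fixed dimension.

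Conversely, let $\psi$ be functionally conjugate. The space $V$ is infinite-dimensional because the model is not exponential. By (4), its elements that depend on $\kappa$ alone form a subspace of finite codimension. Choose linearly independent $u_0,u_1,\dots$ in this subspace. Their successive Wronskians are non-zero analytic functions, so there is a $\kappa_0$ at which none vanishes.

Fix $k$, and let $W=\operatorname{span}(u_0,\dots,u_{2k})$. At each point near $\kappa_0$, taking the Taylor polynomial of degree $2k$ is an isomorphism on $W$, with uniformly bounded inverse. Apply Lemma 2 at a point $\theta_0=(\psi_0,\kappa_0)$, with $v=\mathbb E_{\theta_0}\ell(X,\cdot)$ and the given coordinates as chart. By (4), for $w\in W$,

$$\beta_n(\psi)E_n[w|\psi]=\int w(\kappa)g(\psi,\kappa)\,d\nu_n(\kappa),\qquad\beta_n(\psi)=\int g(\psi,\kappa)\,d\nu_n(\kappa).$$

Here $\nu_n$ is the probability measure on $B$ whose density is proportional to the $\kappa$-factor of the likelihood of $(x^{(n)},y)$.

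Let $\kappa_n\to\kappa_0$ maximize the $\kappa$-part of $v_n$ on $B$. By Laplace's method, the moments of $Z=\sqrt n(\kappa-\kappa_n)$ under $\nu_n$ converge to those of a non-degenerate normal law. The monic orthogonal polynomials $P_{j,n}$ of the law of $Z$ therefore have convergent coefficients.

For $j\le k$, let $w_{j,n}\in W$ have Taylor polynomial $n^{j/2}P_{j,n}(Z)$ at $\kappa_n$. Its norm is $O(n^j)$, so its Taylor remainder contributes $O(n^{j-k-1/2})\to0$ to the integral. Now expand $g$ in $\kappa$ about $\kappa_n$. Orthogonality removes the terms of degree less than $j$, and we obtain, uniformly for $\psi-\psi_0\in J_v$,

$$\int w_{j,n}(\kappa)\,g(\psi,\kappa)\,d\nu_n(\kappa)\longrightarrow e_j\,\partial_\kappa^jg(\psi,\kappa_0),\qquad e_j>0 .$$

Since $k$ is arbitrary, Lemma 2 shows that the functions $\partial^j_\kappa g(\cdot,\kappa_0)$, for $j\ge0$, span a space of dimension at most $R$. This holds on an interval, and by analyticity for all $\psi$. A linear relation among point values that holds on this space holds for all Taylor coefficients of $g$ at $\kappa_0$, and so for every $g(\cdot,\kappa)$. Hence every $g(\cdot,\kappa)$ lies in the space, and $g$ is a finite sum of products. ∎

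*Proof (Corollary 1).* (a) A polynomial $r$ gives an exponential family. For the converse, call a vector field $\zeta$ on an open set *finite* if the functions $\partial_\zeta\ell(x,\cdot)$ span a finite-dimensional space there. Finite fields are closed under linear combinations with function coefficients, and under the action of the affine group. By Theorem 1(i), the non-zero field $\xi=I^{-1}d\psi$ is finite.

The affine group acts transitively on $\Omega_\theta$, by maps whose differentials are scalar. If $\xi$ takes two non-parallel values, it is therefore independent of one of its images on some open set, and every field is finite there. Otherwise $\xi$ has constant direction. In both cases, some field $\sigma(a\partial_\mu+b\partial_\sigma)$ with constant $(a,b)\ne0$ is finite on an open set.

This field maps $\ell$ to $k((x-\mu)/\sigma)$, where $k(u)=(a+bu)r'(u)-b$. By analyticity, all translates and dilates of $k$ span a finite-dimensional space. Differentiation acts on this space and is conjugate, by dilations, to its own positive multiples. It is thus nilpotent, and $k$ is a polynomial. Since $r'=(k+b)/(a+bu)$ has no real pole, it is a polynomial as well.

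(b) Represent $\Omega_x$ as two disjoint copies of the covariate domain. Conditions (A1) and (A2) hold because this domain is bounded and open. Condition (A3) holds because the model is identifiable, and any unbounded sequence of parameters has a subsequence along which the success probabilities converge almost everywhere to an indicator function. Condition (A4) follows from $f\le1$ and $|\nabla_xf|\le|\theta|$.

For response $0$ and covariate $u$, we have

$$s_\theta(u)=-\frac{\langle u|\xi(\theta)\rangle}{1+e^{-\langle u|\theta\rangle}} .$$

Choose infinitely many pairwise non-parallel $\theta$ with $\xi(\theta)\ne0$. The meromorphic extension of $s_\theta$ to $\mathbb C^m$ has a pole along the hyperplane $\langle u|\theta\rangle=i\pi$, and none of the other chosen functions does. They are therefore linearly independent, which contradicts Theorem 1(i). ∎
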